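# Polarimetric phase retrieval: noise threshold and optimal reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polarimetric Fourier intensities determine almost every bivariate signal. This work establishes how much noise that uniqueness can withstand. For a Gaussian signal of length $N$ observed through $O(N)$ intensities, recovery has a threshold at $\mathrm{SNR}=N^{1/3+o(1)}$. Below it, every estimator is asymptotically orthogonal to the signal. Above it, the smallest achievable relative squared error is $N^{1/3+o(1)}/\mathrm{SNR}$, and a polynomial-time algorithm attains this error without any initial guess. For signals with $R$ components, the exponent becomes $1/(2R-1)$. Both directions follow from one estimate on the approximate kernels of random Sylvester-like matrices.

## 1. Introduction

Optical detectors record intensities, so the phase of a Fourier transform has to be recovered by computation. For a scalar one-dimensional signal this is in general impossible: the roots of its generating polynomial can be reflected across the unit circle without changing the data [1].

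Polarization removes this obstruction. Raz, Dudovich and Nadler [2] showed that two signals with coprime polynomials are determined by their spectra and their interference. Jaganathan and Hassibi [3] proved generic exact recovery by semidefinite programming. Flamant, Usevich, Clausel and Brie [4] formulated the general *polarimetric phase retrieval* (PPR) model, characterized its uniqueness completely, and designed Sylvester-based and iterative algorithms. Their uniqueness theory extends to any number of components [5].

Much less is known in the presence of noise. In the experiments of [4], with only $N=32$ samples, the algebraic methods are uninformative up to 30 dB, and Wirtinger flow reaches the Cramér–Rao bound at about 60 dB. The authors identify low SNR as a main challenge and suggest estimating the measurement polynomials more robustly. They also ask whether additional frequencies or additional polarizers help more. Error bounds exist for other polynomial measurement designs [6], and for blind deconvolution with a random subspace prior [7]. To our knowledge, the SNR that PPR requires as $N$ grows was not known, even with unlimited computation.

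This work answers the question for Gaussian signals, the ensemble used in the noise benchmarks of [4]. We obtain the exponent of the threshold, the optimal error above it, and an algorithm that attains both. The instability has a simple origin. Multiplying the spectrum by a slowly varying phase can be detected only because the signal then overflows the two ends of its support. Much of this overflow can be cancelled by small phase corrections at finer scales. There are four overflowing sequences, two at each end, and one phase with which to cancel them. The three directions that remain produce the exponent $1/3$.

Several ingredients are borrowed. We use the generalized Schur algorithm [8], analysed by the rotate-and-reveal argument of random matrix theory [9], on the Gaussian power series studied by Peres and Virág [10]. The $\bar\partial$ estimate follows the approach to the corona theorem described in [11]. The algorithm uses Gaussian data splitting [12] and Kato's parallel transport [13]. The lower bound combines the integration by parts behind the van Trees inequality [14] with Mermin–Wagner averaging, which was applied to synchronization in [15].

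Section 2 states the main result. Section 3 proves the kernel estimate. Section 4 constructs the algorithm, and Section 5 proves the matching lower bounds. Section 6 concludes, and two appendices treat near-common roots.

## 2. Noisy polarimetric phase retrieval model

### 2.1. General formulation

Fix $R\ge2$; polarized light corresponds to $R=2$. Let $\mathbf X\in\mathbb C^{N\times R}$ have independent standard complex Gaussian entries and rows $x[0]^\top,\dots,x[N-1]^\top$. Define
$$X(z)=\sum_{n<N}x[n]z^n,\qquad \widetilde X(z)=\sum_{n<N}\overline{x[N-1-n]}\,z^n,\qquad \Gamma(z)=X(z)\widetilde X(z)^\top .$$
Let $M\ge2N-1$ and $z_m=e^{-2\pi\jmath m/M}$. Let $b_0,\dots,b_{P-1}\in\mathbb C^R$ have norm at most one. The measurements are
$$y_{m,p}=|b_p^\top X(z_m)|^2+\sigma w_{m,p}=z_m^{1-N}\,b_p^\top\Gamma(z_m)\overline{b_p}+\sigma w_{m,p},\tag{PPR}$$
where the $w_{m,p}$ are independent standard real Gaussians and $\sigma$ is known.

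For reconstruction we assume that, for a fixed $c_0>0$,
$$\frac1P\sum_p|b_p^\top H\overline{b_p}|^2\ge c_0\|H\|_F^2\quad\text{for all Hermitian }H.\tag{$\mathcal H$}$$
For a fixed family of polarizers, this is the spanning hypothesis of [4]. It extends to all complex $H$ by separating Hermitian and skew-Hermitian parts.

Put $\mathrm{SNR}=2N^2/\sigma^2$, the mean of the ratio used in [4], and
$$s=\frac{MP}{2N}\,\mathrm{SNR}=\frac{MPN}{\sigma^2},\qquad r=2R-1,\qquad\gamma=\frac1r .$$
Thus $s\asymp\mathrm{SNR}$ when $MP=O(N)$. The error of an estimator, possibly randomized, is
$$\operatorname{err}(\hat{\mathbf X})=\min_{\theta}\frac{\|e^{\jmath\theta}\hat{\mathbf X}-\mathbf X\|_F^2}{\|\mathbf X\|_F^2}.$$

### 2.2. Main result

**Theorem 1 (Noise threshold of PPR).** *Let $N\to\infty$ with $s=N^{\alpha+o(1)}$, and fix $\varepsilon>0$.*

1. *If $\alpha<\gamma$, every nonzero estimator satisfies*
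$$\frac{|\langle\hat{\mathbf X},\mathbf X\rangle|}{\|\hat{\mathbf X}\|_F\|\mathbf X\|_F}\to0\quad\text{in probability}.$$
2. *If $\alpha>\gamma$, every estimator satisfies $\operatorname{err}(\hat{\mathbf X})\ge N^{\gamma-\alpha-\varepsilon}$ with probability tending to one.*
3. *If $\alpha>\gamma$ and $(\mathcal H)$ holds, Algorithms 1 and 2 give $\operatorname{err}(\hat{\mathbf X})\le N^{\gamma-\alpha+\varepsilon}$ with probability tending to one. Their number of arithmetic operations is polynomial in $N$ and $MP$.*

**Remark 1.** For $R=2$, the threshold rises asymptotically by about 1 dB per doubling of $N$. Once $M\ge2N-1$ and $(\mathcal H)$ holds, frequencies and polarizers affect the error exponent only through the product $MP$.

**Remark 2.** The theorem also holds for partially polarized signals, whose samples are $\mathcal N_{\mathbb C}(0,\Sigma)$ with a fixed $\Sigma\succ0$. It suffices to absorb $\Sigma^{1/2}$ into the $b_p$ and rescale.

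### 2.3. Notation

We write $|\cdot|$ for Euclidean and Frobenius norms. The symbol $\|\cdot\|$ denotes the operator norm of a linear map, or the $\ell^2$ norm of the coefficients of a polynomial. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. The operator $\pi_k$ keeps the terms of degree less than $k$.

Put $d=d(z)=1-|z|$ and $\mathbb D_k=\{d\ge1/k\}$. The pseudo-hyperbolic distance is $[z,w]=|z-w|/|1-\bar wz|$. We fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

Given a large parameter $k$, an event has *overwhelming probability* if it fails with probability $O_D(k^{-D})$ for every $D$. We write $A\prec B$ if, for every $\varepsilon>0$, $A\le k^\varepsilon B$ with overwhelming probability. Bounds on functions of $z$ hold simultaneously on the stated domain. Inside a proof, once a small $\varepsilon$ is fixed, $\lesssim$ hides factors $O(k^{C\varepsilon})$ with $C=C(R)$. The large parameter is $k$ in Section 3 and $N$ in Section 4.

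## 3. Stability and polynomial formulation

Let $f(z)=\sum_{n\ge0}f_nz^n=(a(z)^\top,\tilde a(z)^\top)$ be a row of $2R$ power series with independent standard complex Gaussian coefficients, where $a,\tilde a\in\mathbb C^R$. For $k\le N/2$, the polynomial $\pi_kf$ has the same law as $\pi_k(X^\top,\widetilde X^\top)$. Gaussian tails and a net give
$$|f|\prec d^{-1/2},\qquad |f'|\prec d^{-3/2}\qquad\text{on }\mathbb D_{2k}.\tag{1}$$

### 3.1. A balanced basis of the kernel

The source of the exponent is a holomorphic basis of $\ker f$ whose volume is of order $|f|$ and whose $r$ directions share this growth equally.

**Lemma 1.** *With overwhelming probability there is a holomorphic $V:\mathbb D_k\to\mathbb C^{2R\times r}$ such that*
$$fV=0,\qquad\det(V^*V)\asymp|f|^2,\qquad\|V\|\prec d^{-\gamma/2}.$$

*Proof.* **The Schur recursion.** Choose a unitary $\Omega_0$, depending on $f_0/|f_0|$, such that $g^{(0)}=f\Omega_0$ has constant term $(\sqrt{\ell_0},0)$. Suppose $g^{(n-1)}$ has constant term $(\sqrt{\ell_{n-1}},0)$. Let $h_n$ be the row of the last $r$ entries of its coefficient of $z$. Set
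$$\ell_n=\ell_{n-1}+|h_n|^2,\qquad c_n=\sqrt{\ell_{n-1}/\ell_n},\qquad t_n=h_n/\sqrt{\ell_n},$$
$$\Omega_n=\begin{pmatrix}c_n&-t_n\\t_n^*&I-t_n^*t_n/(1+c_n)\end{pmatrix},\qquad g^{(n)}=z^{-1}g^{(n-1)}Z\Omega_n,$$
where $Z=\operatorname{diag}(z,I_r)$. The matrix $\Omega_n$ is unitary, and $g^{(n)}$ has constant term $(\sqrt{\ell_n},0)$. With $\Theta_n=\Omega_0Z\Omega_1\cdots Z\Omega_n$, we have $f\Theta_n=z^ng^{(n)}$.

Each step reindexes the unrevealed coefficients and rotates them by a matrix that depends only on the revealed ones. Hence the nonconstant coefficients of $g^{(n)}$ are independent standard Gaussians, independent of $f_0,h_1,\dots,h_n$. By beta–gamma independence, the $t_n$ are independent and rotation invariant, with $|t_n|^2\sim\mathrm{Beta}(r,rn+1)$. In particular,
$$\mathbb E\,t_n^*t_n=\frac{I}{rn+r+1},\qquad\mathbb E|t_n|^4=O(n^{-2}).$$

**Decay of the product.** Put $K=k^2$. Fix $z\in\mathbb D_k$, a unit row $w$, a number $\delta\in(0,1)$ and an integer $q\ge2$. Write $w\Theta_n(z)=(u_n,v_n)$ with $u_n$ scalar, and put $\Phi_n=|v_n|^2+\delta|u_n|^2\le1$.

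Abbreviate $(u,v)=(u_{n-1},v_{n-1})$. Since $u_n=c_nzu+vt_n^*$ and $\Omega_n$ is unitary,
$$\Phi_n-\Phi_{n-1}\le-(\delta d-|t_n|^2)|u|^2-(1-\delta)|vt_n^*|^2-2(1-\delta)\operatorname{Re}\big(c_nzu\,\overline{vt_n^*}\big).$$
For $n\ge L/(\delta d)$, replace $\delta d$ by $L/n$ and call the resulting right side $\Delta_n\Phi_{n-1}$. Then $-1\le\Delta_n\le C_\delta$. With $h=|u|^2/\Phi_{n-1}$, expectations over $t_n$ satisfy
$$\mathbb E\Delta_n\le-\frac{(1-\delta)\gamma}{n}-\frac{(L-2)h}{n}+O(n^{-2}),\qquad\mathbb E\Delta_n^2\le\frac{Ch}{n}+O(n^{-2}),$$
where $C$ is independent of $L$.

Use $(1+x)^q\le1+qx+C_{q,\delta}x^2$ on this bounded range, and take $L=L(q,\delta)$ so large that the terms in $h$ have a nonpositive sum. This gives
$$\mathbb E\Phi_n^q\le\Big(1-\frac{q(1-\delta)\gamma}{n}+O(n^{-2})\Big)\mathbb E\Phi_{n-1}^q,$$
and therefore $\mathbb E\Phi_K^q\le C_{q,\delta}(Kd)^{-q(1-\delta)\gamma}$. The parameters $q,\delta$ are arbitrary, and $\Theta_K$ is $K$-Lipschitz by Bernstein's inequality. A net argument yields $\|\Theta_K\|\prec(Kd)^{-\gamma/2}$ on $\mathbb D_k$.

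**The basis.** Write $g^{(K)}=(g_1,g_2)$ with $g_1$ scalar. On $\mathbb D_k$ we have $|g_1-\sqrt{\ell_K}|+|g_2|\prec\sqrt k$. Also $\ell_K\asymp K$ with overwhelming probability. Define
$$V=K^{\gamma/2}\,\Theta_K\begin{pmatrix}-g_2/g_1\\I_r\end{pmatrix}.$$
Then $fV=0$, and the norm bound holds. Since $|\det\Theta_K|=|z|^K$, every column $v$ satisfies $|\det[v,V]|=\sqrt K\,|fv|/|g_1|$. Thus $\det(V^*V)=K|f|^2/|g_1|^2\asymp|f|^2$. ∎

### 3.2. Near-common roots

The basis can be ill conditioned where
$$\mu(z)=d^{1/2}\min(|a(z)|,|\tilde a(z)|)$$
is small. These places are sparse enough to be removed by a Blaschke product.

**Lemma 2.** *Fix $\varepsilon,D>0$. There are $c,C>0$ such that, with probability at least $1-Ck^{-D}$, some finite Blaschke product $B$ has the following properties.*

- *At every $z\in\mathbb D_k$ with $\mu(z)<k^{-\varepsilon}$, we have $|B(z)|\le k^{-D}$.*
- *For every $z\in\mathbb D_k$ there is $t\in[1/8,1/4]$ such that $|B|\ge c$ on the circle $\{w:[w,z]=t\}$.*

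*Proof.* See Appendix A. ∎

### 3.3. Approximate kernels

For $R\times R$ matrices, define the symmetric bilinear map
$$(G\wedge H)_{ii'jj'}=G_{ij}H_{i'j'}+G_{i'j'}H_{ij}-G_{ij'}H_{i'j}-G_{i'j}H_{ij'}.$$
It polarizes the $2\times2$ minors, so $\Gamma\wedge\Gamma=0$.

**Proposition 1.** *Let $1\le j\le k$. Simultaneously for all polynomials $v$ and $W$ of degree less than $k$, with values in $\mathbb C^{2R}$ and $\mathbb C^{R\times R}$ respectively,*
$$\|\pi_jv\|\prec(j/k)^{\gamma/2}\|v\|+j^{-1/2}\|\pi_k(fv)\|,\tag{2}$$
$$\|\pi_jW\|\prec(j/k)^{(1-\gamma)/2}\|W\|+j^{-1}\|\pi_k(a\tilde a^\top\wedge W)\|.\tag{3}$$

*Proof.* Both claims have the form
$$\|\pi_jv\|\prec(j/k)^\beta\|v\|+j^{-\beta'}\|\pi_k(Fv)\|,$$
where $F(z)$ is a linear map depending holomorphically on $z$.

**Bases.** In each case there is a holomorphic matrix $U$ with $r$ columns such that, on $\mathbb D_k$,
$$\|U\|\prec d^{-\beta},\qquad\mu d^{-\beta}\prec\sigma_{\min}(U),\qquad\operatorname{dist}(v,\operatorname{range}U)\le\mu^{-2\beta'}d^{\beta'}|Fv|.\tag{4}$$
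For (2), take $U=V$ and use $\sigma_{\min}(V)\ge c|f|/\|V\|^{r-1}$.

For (3), consider $\Lambda(h_1,h_2)=h_1\tilde a^\top-ah_2^\top$. Rotate $a$ and $\tilde a$ to the first coordinate axis. One sees that, where $\mu>0$, the map $\Lambda$ has rank $r$ and nonzero singular values $|a|,|\tilde a|,|f|$. One also sees that
$$|a\tilde a^\top\wedge W|=2|a||\tilde a|\operatorname{dist}(W,\operatorname{range}\Lambda).$$
Almost surely $f$ has no zero, and $\Lambda$ annihilates $\ker V^\top=\mathbb Cf^\top$. Hence $\Lambda=UV^\top$ defines a holomorphic $U$. It satisfies
$$\|U\|\le\frac{|f|}{\sigma_{\min}(V)}\le C\|V\|^{r-1},\qquad\sigma_{\min}(U)\ge\frac{\min(|a|,|\tilde a|)}{\|V\|}.$$
Since $(r-1)\gamma=1-\gamma$, this proves (4).

**The $\bar\partial$ estimate.** Normalize $\|v\|=1$. Put $e=\pi_k(Fv)$ and $t_0=(\log k)^2/k$. We may assume $10jt_0\le1$, since the claim is otherwise immediate. By (1) and Cauchy's coefficient bound, $Fv-e$ is smaller than every power of $1/k$ on $\{d\ge t_0\}$.

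Fix a small $\varepsilon$ and define
$$q=\chi(k\det U^*U)\,(U^*U)^{-1}U^*v.$$
On $\{d\ge t_0\}$, both $q$ and $\bar\partial q$ are bounded by $k^{C_0}$ with $C_0=C_0(R)$. Where $\mu\ge k^{-\varepsilon}$, the cutoff equals one and
$$\bar\partial q=(U^*U)^{-1}(U')^*(v-Uq).$$
At these points, (4) and Cauchy's bound for $U'$ give
$$|q|\lesssim d^\beta|v|,\qquad|\bar\partial q|\lesssim d^{\beta+\beta'-1}|Fv|,\qquad|v|\lesssim d^{-\beta}|q|+d^{\beta'}|Fv|.\tag{5}$$
Take $B$ from Lemma 2 with $D>C_0+10$. After multiplication by $|B|$, the bounds (5) hold on all of $\{d\ge t_0\}$, up to an additive $O(k^{-10})$.

Let $\mathcal M_t(g)$ be the quadratic mean of $g$ on $|z|=1-t$. A Cauchy integral over one circle is a contraction into $L^2$ of any other concentric circle, as its Fourier expansion shows. The Cauchy–Green formula therefore gives
$$\mathcal M_t(g)\le\mathcal M_{t_0}(g)+2\int_{t_0}^1\mathcal M_u(\bar\partial g)\,du\qquad(t\ge t_0).$$
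Apply this to $g=z^jBq$:
$$\mathcal M_t(z^jBq)\lesssim k^{-\beta}+\|e\|\int_0^1u^{\beta+\beta'-1}e^{-ju}\,du\lesssim k^{-\beta}+j^{-\beta-\beta'}\|e\|.$$
At $t=1/(10j)$ we have $|z^j|\asymp1$. The last bound in (5) then yields
$$\mathcal M_{1/(10j)}(Bv)\lesssim(j/k)^\beta+j^{-\beta'}\|e\|.$$

**Removing $B$.** Let $d(z)=1/(2j)$. Lemma 2 and the maximum principle give $|v(z)|\le C\sup_{[w,z]\le1/4}|B(w)v(w)|$. All these $w$ have $d(w)\ge3/(10j)$ and $|w-z|\le C/j$. Their Poisson kernels in the disk of radius $1-1/(10j)$ are thus comparable to that of $z$. Use the subharmonicity of $|Bv|^2$ and integrate over $\arg z$ to get
$$\|\pi_jv\|\le2\mathcal M_{1/(2j)}(v)\le C\mathcal M_{1/(10j)}(Bv).$$
This completes the proof. ∎

## 4. Solving PPR above the threshold

Assume $\alpha>\gamma$ and $(\mathcal H)$. Set
$$\nu=(N^\gamma/s)^{1/2},\qquad\tau_k=\nu k^{(1-\gamma)/2},$$
and fix $\delta>0$ such that $\nu\le N^{-\delta}$ for large $N$. The target is a relative error of order $\nu$ in norm. We first use the rank-one constraint to denoise $\Gamma$, and then recover $X$ by integration along radii.

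### 4.1. Denoising the measurement polynomials

Call a random matrix polynomial $Y$ of degree less than $k$ a *$k$-estimate* if
$$|\langle Y-\pi_k\Gamma,h\rangle|\prec\tau_k\|h\|\tag{6}$$
for each test polynomial $h$ that is a function of $\mathbf X$, with constants independent of $h$. By conditioning, $h$ may also depend on randomness independent of $(\mathbf X,Y)$. Evaluation at $10k$ roots of unity and Bernstein's inequality give
$$\sup_{|z|\le1}|Y-\pi_k\Gamma|\prec\tau_k\sqrt k.\tag{7}$$

Model (PPR) is linear in $\Gamma$. By $(\mathcal H)$ and Parseval's identity, its least singular value on matrix polynomials of degree at most $2N-2$ is at least $\sqrt{c_0MP}$. Since $\tau_N=\sigma/\sqrt{MP}$, ordinary least squares gives a $(2N-1)$-estimate. Its truncation is a $\lfloor N/2\rfloor$-estimate.

On polynomials of degree less than $k$, write $T_YW=\pi_k(Y\wedge W)$.

**Lemma 3.** *Let $k\le N/2$ and $\sqrt\nu\,k\le j\le k$. Let $Y_1,Y_2,Y_3$ be $k$-estimates obtained from $\mathbf X$ with independent noises. Put*
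$$\rho=(j/k)^{(1-\gamma)/2},\qquad\eta=j\rho,\qquad\mathcal L=(\eta^2I+T_{Y_3}^*T_{Y_3})^{-1}T_{Y_3}^*.$$
*Then the following polynomial is a $j$-estimate:*
$$Y=\tfrac12\pi_j\big[Y_1+Y_2-\mathcal L\,\pi_k(Y_1\wedge Y_2)\big].\tag{8}$$

*Proof.* Let $W_i=Y_i-\pi_k\Gamma$. By (7),
$$\|T_{W_i}\|\prec\tau_k\sqrt k\le\nu k\le\eta.$$
Inequality (3) involves only $\pi_kf$, so it applies to $\Gamma$. It holds with large parameter $N$, being trivial when $k\le N^\varepsilon$. Since $T_{Y_3}=T_\Gamma+T_{W_3}$, it gives, simultaneously for all $W$,
$$\|\pi_jW\|\prec\rho\,\big(\|W\|+\|T_{Y_3}W\|/\eta\big).$$
Put $\mathcal R=(I+T_{Y_3}^*T_{Y_3}/\eta^2)^{-1}$. The last bound shows that $\|\pi_j\mathcal R^{1/2}\|\prec\rho$. Consequently,
$$\|\pi_j\mathcal L\|\prec\rho/\eta,\qquad\|\pi_j(I-\mathcal LT_\Gamma)\|=\|\pi_j(\mathcal R+\mathcal LT_{W_3})\|\prec\rho.$$
Because $\Gamma\wedge\Gamma=0$,
$$2(Y-\pi_j\Gamma)=\pi_j(I-\mathcal LT_\Gamma)(W_1+W_2)-\pi_j\mathcal LT_{W_2}W_1.$$
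Each term applies an operator of norm $\prec\rho$ to an error $W_i$ whose noise does not enter that operator. Property (6) now gives the claim, as $\rho\tau_k=\tau_j$. ∎

> **Algorithm 1 (Denoising).** Put $J=\lceil4/\delta\rceil$ and $L=3^J$.
>
> 1. Draw independent standard Gaussian arrays $g_1,\dots,g_L$, with average $\bar g$. Form $y^{(i)}=y+\sigma\sqrt L(g_i-\bar g)$, and compute a least-squares estimate of $\Gamma$ from each.
> 2. For each power of two $k\le N/2$, choose integers $\lfloor N/2\rfloor=k_0\ge\dots\ge k_J=k$ with $k_{i+1}\ge\sqrt\nu\,k_i$. Truncate the estimates by $\pi_{k_0}$. Combine them by (8) along a ternary tree of depth $J$, obtaining $Y^{(k)}$.
> 3. Take the $n$th coefficient of $\hat\Gamma$ from $Y^{(k)}$, for the least available $k>n$. Take the remaining coefficients from least squares.

The noises in the $y^{(i)}$ are independent, with variance $L\sigma^2$. Since $J$ is fixed, Lemma 3 shows that every $Y^{(k)}$ is a $k$-estimate.

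Put $\kappa(z)=\min(N,1/d(z))$. By (6), the dyadic block of coefficients ending at $k$ contributes $\prec\tau_k\sqrt k\,|z|^{\lfloor k/2\rfloor}$ to the error at $z$. Sum over the blocks, do the same for the derivative, and use a net. On the closed unit disk we obtain
$$|\hat\Gamma-\Gamma|\prec\nu\kappa^{1-\gamma/2},\qquad|\hat\Gamma'-\Gamma'|\prec\nu\kappa^{2-\gamma/2}.\tag{9}$$
The typical size of $\Gamma(z)$ is $\kappa(z)$, so (9) is a relative error of order at most $\nu$ at every scale.

### 4.2. An inversion formula

For a matrix polynomial $G$, define
$$\mathcal A(G)=(\mathcal A_1,\mathcal A_2,\mathcal A_3)=\chi(N^2|G|)\left(\partial\frac{GG^*}{|G|^2},\ \partial\frac{G^\top\bar G}{|G|^2},\ \partial\log|G|\right),$$
where $\partial=\partial/\partial z$. With $dA$ the area measure, put
$$\mathcal G(G)(z)=\mathcal A_1(z)+\frac12\left[\mathcal A_3(z)+\frac1{2\pi}\int_{|w|<1}\mathcal K(z,w)\big(|\mathcal A_1|^2-|\mathcal A_2|^2\big)(w)\,dA(w)\right]I,$$
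$$\mathcal K(z,w)=\frac{1-|w|^2}{(z-w)(1-\bar wz)}.$$

**Proposition 2.** *Suppose $|\Gamma|\ge2N^{-2}$ on the closed disk. Along each radius $z=te^{\jmath\theta}$, the unit vector $u=X/|X|$ satisfies*
$$\frac{du}{dt}=\big(e^{\jmath\theta}\mathcal G-e^{-\jmath\theta}\mathcal G^*\big)u,\qquad\mathcal G=\mathcal G(\Gamma).\tag{10}$$

*Proof.* We have $\Gamma\Gamma^*/|\Gamma|^2=uu^*$. Differentiation gives
$$\mathcal A_1=\frac{(I-uu^*)X'X^*}{|X|^2},\qquad|\mathcal A_1|^2=\partial\bar\partial\log|X|^2,$$
and likewise $|\mathcal A_2|^2=\partial\bar\partial\log|\widetilde X|^2$.

The function $\log|X|-\log|\widetilde X|$ vanishes on the unit circle, and $\mathcal K=\partial_z\log[z,w]^2$. By Green's formula, the integral term in $\mathcal G$ is $\partial(\log|X|-\log|\widetilde X|)$. The whole bracket is therefore $\partial\log|X|^2=X^*X'/|X|^2$. Differentiating $X/|X|$ and using $\mathcal A_1^*u=0$ gives (10). ∎

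> **Algorithm 2 (Radial reconstruction).**
>
> 1. Let $\hat u(0)$ be a leading left singular vector of $\hat\Gamma(0)$.
> 2. Solve (10) along the radii, with $\mathcal G(\hat\Gamma)$ in place of $\mathcal G(\Gamma)$.
> 3. Return the Fourier coefficients of orders $0,\dots,N-1$ of $|\hat\Gamma|^{1/2}\hat u$ on the unit circle.

### 4.3. Error analysis

Partition the disk into cells. The cell of level $1$ is $\{|z|\le1/2\}$. For each power of two $2\le\kappa\le N$, cut the annulus $1/(2\kappa)<d\le1/\kappa$ into $\kappa$ equal sectors, the cells of level $\kappa$. Extend the last annulus to the unit circle. For a cell $Q$ of level $\kappa$, put $\mu_Q=\inf_Q|\Gamma|/\kappa$.

**Lemma 4.** *For every $\varepsilon>0$, with probability tending to one, every level $\kappa$ satisfies*
$$\sum_{Q\text{ of level }\kappa}\mu_Q^{-2}\le N^\varepsilon\kappa^{1+\gamma}.$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1(3).* Fix a small $\varepsilon$. Work on the events of (9), of Lemma 4, and of the Gaussian bound $|X|+|\widetilde X|\prec\sqrt\kappa$. Then $|\Gamma|\ge1/N$ on the disk, so Proposition 2 applies. For a cell of level $\kappa$, put $e_Q=\nu\kappa^{-\gamma/2}/\mu_Q$. Lemma 4 gives
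$$\sum_\kappa\frac1\kappa\sum_{Q\text{ of level }\kappa}e_Q^2\lesssim\nu^2.\tag{11}$$

**Local errors.** For $G=\Gamma$ or $G=\hat\Gamma$, and every cell $Q$,
$$\int_{Q\cap\{|G|\ge N^{-2}\}}\frac{|G'|^2}{|G|^2}\,dA\le C\log^2N.\tag{12}$$
Indeed, with $p=1/\log N$, the subharmonic function $|G|^{2p}$ is bounded by a constant on $|z|\le1+1/N$. It satisfies $\partial\bar\partial|G|^{2p}\ge p^2|G|^{2p-2}|G'|^2$. Integration against a smooth cutoff adapted to $Q$ proves (12).

Apart from its cutoff, $\mathcal A(G)$ is linear in $G'$, with coefficients that are smooth and homogeneous of degree $-1$ in $G$. Hence (12) gives $\|\mathcal A(G)\|_{L^2(Q)}\lesssim1$. If $|\hat\Gamma-\Gamma|\le|\Gamma|/2$ throughout $Q$, then (9) gives
$$|\mathcal A(\hat\Gamma)-\mathcal A(\Gamma)|\lesssim e_Q\big(\kappa+|\Gamma'|/|\Gamma|\big).$$
Otherwise (9) forces $e_Q\gtrsim1$. In both cases,
$$\|\mathcal A(\hat\Gamma)-\mathcal A(\Gamma)\|_{L^2(Q)}\lesssim e_Q.\tag{13}$$
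By Cauchy–Schwarz, the error in $|\mathcal A_1|^2-|\mathcal A_2|^2$ has $L^1(Q)$ norm $\lesssim e_Q$. On the central cell $\mu_Q\gtrsim1$, so both errors are pointwise $\lesssim\nu$. For the same reason, $|\hat u(0)-u(0)|\lesssim\nu$ after a global phase rotation.

**Errors along radii.** We claim that
$$\left\|\int_0^1\big|\mathcal G(\hat\Gamma)-\mathcal G(\Gamma)\big|(te^{\jmath\theta})\,dt\right\|_{L^2(d\theta)}\lesssim\nu.\tag{14}$$
The central cell contributes $\lesssim\nu$ by the pointwise bounds. For $\mathcal A_1$ and $\mathcal A_3$ on the other cells, apply Cauchy–Schwarz on each radial segment, followed by (13) and (11).

For the integral term, let $w$ lie in a cell of level $\kappa\ge2$, at angular distance $\Delta$ from $\theta$. Then
$$\int_0^1|\mathcal K(te^{\jmath\theta},w)|\,dt\le C\int_0^\infty\frac{d(w)\,dv}{(v+\Delta)(v+\Delta+d(w))}\le C\log\Big(1+\frac1{\kappa\Delta}\Big).$$
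On the $n$th sector away from $w$, this function of $\theta$ has $L^2$ norm at most $C\kappa^{-1/2}/(1+n)$. By the inequalities of Minkowski and Young, level $\kappa$ contributes $\lesssim(\kappa^{-1}\sum_Qe_Q^2)^{1/2}$. Summing over the $O(\log N)$ levels proves (14).

**Conclusion.** The generators in (10) are skew-Hermitian. Duhamel's formula and (14) therefore bound the quadratic mean of $\hat u-u$ on the unit circle by $\lesssim\nu$. On that circle, $|X|=|\Gamma|^{1/2}\lesssim\sqrt N$. On the boundary arc of a cell $Q$,
$$\big||\hat\Gamma|^{1/2}-|\Gamma|^{1/2}\big|\le\frac{|\hat\Gamma-\Gamma|}{|\Gamma|^{1/2}}\lesssim e_Q\sqrt N.$$
By (11) and Parseval's identity, $\|\hat{\mathbf X}-\mathbf X\|_F^2\lesssim N\nu^2$. Since $\|\mathbf X\|_F^2/N\to R$ and $\varepsilon$ is arbitrary, the error bound follows.

Algorithm 1 solves $O(\log N)$ linear systems with $O(N)$ unknowns. In Algorithm 2, the cutoff makes $\mathcal A(\hat\Gamma)$ bounded and Lipschitz with constants polynomial in $N$, and $\mathcal K$ has only an explicit $1/|z-w|$ singularity. As $\nu$ is inverse polynomial, polynomially many quadrature nodes and time steps make the discretization error negligible. ∎

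## 5. Lower bounds for PPR

Let $\omega_l=e^{2\pi\jmath l/N}$ and $\xi_l=X(\omega_l)/\sqrt N$ for $0\le l<N$. These are independent standard Gaussian vectors. For a purely imaginary function $\lambda$ on the circle, let $\partial_\lambda$ denote differentiation along the flow $\xi_l\mapsto e^{t\lambda(\omega_l)}\xi_l$. Such flows commute and preserve the law of $\mathbf X$.

We allow $\lambda=\sum_\iota t_\iota(\mathbf X)\lambda_\iota$, where the $\lambda_\iota$ are deterministic and the $t_\iota$ are real and smooth, with derivatives of polynomial growth. Put $\partial_\lambda=\sum t_\iota\partial_{\lambda_\iota}$ and $\operatorname{div}\lambda=\sum\partial_{\lambda_\iota}t_\iota$. For test functions $G(\mathbf X,y)$ that are smooth along the flows, integration by parts gives
$$\mathbb E\,\partial_\lambda G=-\mathbb E[G\,S_\lambda],\qquad S_\lambda=\operatorname{div}\lambda+\partial_\lambda\log p(y\mid\mathbf X).\tag{15}$$
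We seek a $\lambda$ that rotates one frequency relative to another while keeping $S_\lambda$ small.

### 5.1. Cancelling the overflow

We first work with an independent standard Gaussian sequence $(x[n])_{n\in\mathbb Z}$. Its negative indices model the end of the signal. Put $f_n=(x[n]^\top,x[-1-n]^*)$ for $n\ge0$.

For a scalar polynomial $\phi$, let $\lambda_\phi=z\phi-\overline{z\phi}$ on the circle. It acts on the sequence by convolution. The resulting derivatives commute and are skew-adjoint for the Gaussian law. We define $\operatorname{div}\phi$ as above, using the real basis $z^l,\jmath z^l$.

Let $T_kv=\pi_k(fv)$ on polynomials of degree less than $k$. If $\deg\phi<k$, then
$$(T_k^*\phi)[n]=\sum_{l\ge n}\phi[l]f_{l-n}^*.$$
This does not depend on $k$, and we denote it by $T^*\phi$. Let $\mathsf P_+$ and $\mathsf P_-$ keep the nonnegative and negative indices. Comparing coefficients gives
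$$\|\mathsf P_-(\lambda_\phi\mathsf P_+x)\|^2+\|\mathsf P_+(\lambda_\phi\mathsf P_-x)\|^2=\|T^*\phi\|^2.\tag{16}$$
Thus $T^*\phi$ measures the overflow at the two ends.

**Lemma 5.** *Fix $0<\delta<\gamma/20$ and $\theta>0$. Let $k_0$ be sufficiently large and $k_i=\lceil k_{i-1}^{1+\delta}\rceil$. There are polynomials $\phi_0=1,\phi_1,\phi_2,\dots$, with $\phi_i$ of degree less than $k_i$ and a smooth function of $\pi_{k_i}f$, such that*

1. *$\|T^*(\phi_0+\dots+\phi_i)\|_q\le C_q\,k_i^{-\gamma/2+5\delta}$ for every $q$, uniformly in $i$;*
2. *$\sum_{i\ge1}\|\phi_i(z)\|_2\le\theta$ whenever $|z|=1$;*
3. *$\sum_i\|\operatorname{div}\phi_i\|_2<\infty$.*

*Proof.* Write $T_{(i)}=T_{k_i}$, and set
$$\rho_i=(k_{i-1}/k_i)^{\gamma/2},\qquad\eta_i=\rho_i\sqrt{k_{i-1}},\qquad\mathcal R_i=(I+T_{(i)}^*T_{(i)}/\eta_i^2)^{-1}.$$
For large $k_0$ we have $k_{i-1}\ge k_i^{1-\delta}$ and $\eta_i\ge k_i^{1/2-\delta}$. Starting from $o_0=T^*1=f_0^*$, define
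$$\phi_i=-\eta_i^{-2}T_{(i)}\mathcal R_io_{i-1},\qquad o_i=\mathcal R_io_{i-1}.$$
Then $o_i=T^*(\phi_0+\dots+\phi_i)$.

As in Lemma 3, inequality (2) implies
$$\|\mathcal R_i\pi_{k_{i-1}}\|\le k_i^{\delta^2}\rho_i$$
except with probability $O_D(k_i^{-D})$. The left side is always at most one. Let $k_*$ be the largest $k_i$ at which the bound fails, or $1$ if there is none. All moments of $k_*$ are bounded independently of $k_0$.

The $\rho_h$ telescope, and $\prod_{h\le i}k_h^{\delta^2}\le k_i^{2\delta}$. Hence the product of the norms $\|\mathcal R_h\pi_{k_{h-1}}\|$ over $1\le h\le i$, even with one factor omitted, is at most
$$k_*\,k_i^{3\delta}(k_0/k_i)^{\gamma/2}.$$

Let $\partial$ be the derivative associated with any one basis element $z^l$ or $\jmath z^l$. The sequence $\partial f$ is Gaussian with uniformly bounded covariance operator. Therefore $\|\partial T_{(h)}\|\le\sup_{|z|=1}|\pi_{k_h}\partial f|$ has $L^q$ norm at most $C_qk_h^{1/2+\delta}$. Differentiating the resolvent gives
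$$\|\partial\mathcal R_h\|\le2\|\partial T_{(h)}\|/\eta_h,\qquad\|\partial(T_{(h)}\mathcal R_h)\|\le3\|\partial T_{(h)}\|.$$
The product rule, Hölder's inequality and $\|T_{(i)}\mathcal R_i\|\le\eta_i$ now yield
$$\|o_i\|_q+\|\partial o_i\|_q\le C_qk_i^{5\delta}(k_0/k_i)^{\gamma/2},$$
$$\|\phi_i\|_q+\|\partial\phi_i\|_q\le C_qk_i^{-1/2+9\delta}(k_0/k_i)^{\gamma/2}\qquad(i\ge1).\tag{17}$$
These constants do not depend on $k_0$ or on the basis element. The first bound proves claim 1.

Replacing $f(z)$ by $f(e^{\jmath t}z)$ preserves its law and replaces $\phi_i(z)$ by $\phi_i(e^{\jmath t}z)$. Thus $\mathbb E|\phi_i(z)|^2=\mathbb E\|\phi_i\|^2$ on the circle. Claim 2 follows from (17) for large $k_0$.

Finally, let $t_\iota$ be the $2k_i$ real coordinates of $\phi_i$. Since the derivatives commute, two integrations by parts give
$$\mathbb E(\operatorname{div}\phi_i)^2=\sum_{\iota,\iota'}\mathbb E[\partial_{\iota'}t_\iota\,\partial_\iota t_{\iota'}]\le\sum_\iota\mathbb E\|\partial_\iota\phi_i\|^2\le Ck_i^{18\delta}(k_0/k_i)^\gamma.$$
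This proves claim 3. ∎

### 5.2. Rotating one frequency against another

The divergence in Lemma 5 is bounded, but need not be small. We reduce it by averaging conformal images of the construction.

**Proposition 3.** *Fix $\varepsilon,\theta>0$. For all large $N$, and all $l,l'$ with $|\omega_l-\omega_{l'}|\ge\theta$, there is a $\lambda$ such that*
$$\|\lambda(\omega_l)-\lambda(\omega_{l'})-\jmath\|_2\le2\theta,\qquad\|S_\lambda\|_2\le\theta+(sN^{-\gamma+\varepsilon})^{1/2}.$$

*Proof.* Apply Lemma 5 with $\delta<\min(\varepsilon,\gamma)/20$. Let $K=k_I$ be the last $k_i\le N^{1-\delta}$, so that $K\ge N^{1-2\delta}$. Put $\phi=\sum_{i\le I}\phi_i$ and $\Delta_I=\operatorname{div}\phi$, both regarded as functions of a sequence.

**Change of basis.** Fix a disk automorphism $\psi$ with zero $\zeta$. The functions
$$e_n(z)=\frac{\sqrt{1-|\zeta|^2}}{1-\bar\zeta z}\,\psi(z)^n,\qquad n\in\mathbb Z,$$
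form an orthonormal basis of $L^2$ of the circle. Those with $n\ge0$ span the Hardy space. Define
$$x^\psi[n]=\frac1N\sum_{h<N}X(\omega_h)\overline{e_n(\omega_h)},\qquad\lambda^\psi=\lambda_{\phi(x^\psi)}\circ\psi.$$
Multiplication of $\xi_h$ by $\psi(\omega_h)$ shifts $x^\psi$ exactly. Hence $\operatorname{div}\lambda^\psi=\Delta_I(x^\psi)$.

Only indices $|n|\le3K$ occur. These $e_n$ are holomorphic and bounded by $e^{CK}$ in a fixed annulus around the circle. Their Fourier coefficients outside $[-N/10,N/10]$ therefore have total size $O(e^{-cN})$. This has two consequences.

First, these coordinates of $x^\psi$ have covariance $I+O(e^{-cN})$. Their density relative to the standard Gaussian is exponentially close to one in $L^2$. The quantities in Lemma 5 have moments at most polynomial in $N$, so its bounds transfer to $x^\psi$ with exponentially small errors.

Second, up to $O(e^{-cN}\|X\|)$, we have $x^\psi[n]=\langle X,e_n\rangle$ for $n\ge0$, and $x^\psi[n]=\langle z^{-N}X,e_n\rangle$ for $n<0$.

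**The likelihood term.** Apply (16) in the basis $(e_n)$. Up to exponentially small errors, the part of $\lambda^\psi X$ with frequencies outside $[0,N-1]$ has norm $\|T^*\phi\|$, and lies within $N/10$ of that interval. The polynomial $\partial_{\lambda^\psi}X$ interpolates $\lambda^\psi X$ at the $\omega_h$, so it is obtained by folding those frequencies modulo $N$. Lemma 5 gives
$$\big(\mathbb E\|\partial_{\lambda^\psi}X-\lambda^\psi X\|^4\big)^{1/4}\le CK^{-\gamma/2+5\delta}.$$
Since $\lambda^\psi$ is imaginary, on the circle we have
$$\partial_{\lambda^\psi}|b_p^\top X|^2=2\operatorname{Re}\Big(\overline{b_p^\top X}\;b_p^\top(\partial_{\lambda^\psi}X-\lambda^\psi X)\Big).$$
The left side is a trigonometric polynomial of degree less than $N$. Its mean square over the $z_m$ equals its mean square on the circle. Also $\sup_{|z|=1}|X|$ has $L^4$ norm $O(\sqrt{N\log N})$. Thus
$$\|\partial_{\lambda^\psi}\log p\|_2^2\le C\frac{MP}{\sigma^2}\,N\log N\,K^{-\gamma+10\delta}\le sN^{-\gamma+\varepsilon}.\tag{18}$$

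**Averaging.** For $0<t_1<\dots<t_L<1$, set
$$\psi_n(z)=\jmath\,\frac{\bar\omega_lz-t_n}{1-t_n\bar\omega_lz},\qquad\lambda=\frac1{4L}\sum_{n=1}^L\lambda^{\psi_n}.$$
We have $\psi_n(\omega_l)=\jmath$. As $t_n\to1$, we have $\psi_n(\omega_{l'})\to-\jmath$, uniformly for $|\omega_l-\omega_{l'}|\ge\theta$. The term $\phi_0=1$ contributes $\psi_n-\bar\psi_n$ to $\lambda^{\psi_n}$. Claim 2 of Lemma 5 therefore gives the first required bound when $t_1$ is close enough to one.

By claim 3, there is a fixed $I_0$ such that $\|\Delta_I-\Delta_{I_0}\|_2\le\theta$ for all $I\ge I_0$. The function $\Delta_{I_0}$ is centered, has polynomial growth and depends on finitely many coordinates.

As $N\to\infty$, the cross-covariances between these coordinates of $x^{\psi_n}$ and $x^{\psi_{n'}}$ are bounded by
$$\int_0^{2\pi}\frac{\sqrt{(1-t_n^2)(1-t_{n'}^2)}}{|1-t_ne^{\jmath u}|\,|1-t_{n'}e^{\jmath u}|}\,\frac{du}{2\pi}+o(1).$$
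The integral tends to zero when $t_{n'}\to1$ with $t_n$ fixed. Choose $L$ large, and then choose the $t_n$ successively close to one. The variables $\Delta_{I_0}(x^{\psi_n})$ become as nearly uncorrelated as desired, and we obtain $\|\operatorname{div}\lambda\|_2\le\theta$ for large $N$.

These choices and all the constants are independent of $N,l,l'$. Together with (18), this proves the second bound. ∎

### 5.3. Proof of the lower bounds

Any randomness used by the estimator is included in $y$. Proposition 3 applies to all but a fraction $O(\theta)$ of the pairs $(l,l')$.

*Proof of Theorem 1(1).* Choose $\varepsilon<\gamma-\alpha$, so that $\|S_\lambda\|_2\le\theta+o(1)$. Put
$$H_{ll'}=\mathbb E[\xi_l\xi_{l'}^*\mid y],\qquad G=\langle\xi_l\xi_{l'}^*,H_{ll'}\rangle.$$
Then $\mathbb EG=\mathbb E|H_{ll'}|^2$ and $\|G\|_2\le C$. Moreover, $\partial_\lambda G=(\lambda(\omega_l)-\lambda(\omega_{l'}))G$. By (15) and Proposition 3,
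$$\mathbb E|H_{ll'}|^2\le C\theta+o(1).$$
Sum over the pairs and let $\theta\to0$. The block matrix $H=(H_{ll'})$ satisfies $\mathbb E\|H\|_F^2=o(N^2)$. Every estimator of unit norm therefore obeys
$$\mathbb E|\langle\hat{\mathbf X},\mathbf X\rangle|^2\le\mathbb E\|H\|_F=o(N).$$
Since $\|\mathbf X\|_F^2/N\to R$, the claim follows. ∎

*Proof of Theorem 1(2).* Let $\hat\xi_l$ be the normalized Fourier samples of the estimator. Let $v_l=\hat\xi_l/|\hat\xi_l|$, chosen as a fixed unit vector if $\hat\xi_l=0$. The angle
$$\vartheta_{ll'}=\arg\Big(\langle\xi_l,v_l\rangle\overline{\langle\xi_{l'},v_{l'}\rangle}\Big)$$
is defined almost surely, and $\partial_\lambda\vartheta_{ll'}=(\lambda(\omega_l)-\lambda(\omega_{l'}))/\jmath$.

Put $u=N^{(\gamma-\alpha)/2-\varepsilon}$. Choose a smooth periodic $g$ with $|g|\le Cu$ and $\mathbf 1_{[-u,u]}-Cu\le g'\le1$. Applying (15) to $G=g(\vartheta_{ll'})$ gives
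$$\mathbb P(|\vartheta_{ll'}|\le u)\le2\theta+Cu(1+\|S_\lambda\|_2)=2\theta+o(1).$$
As $\theta$ is arbitrary, the fraction of pairs with $|\vartheta_{ll'}|\le u$ tends to zero in probability.

With probability tending to one, $\|\mathbf X\|_F^2\le2RN$ and only $o(N)$ of the $\xi_l$ have norm below $N^{-\varepsilon/4}$. Suppose that, in addition, $\operatorname{err}(\hat{\mathbf X})\le N^{-\varepsilon}u^2$. After phase alignment, all but $o(N)$ indices then satisfy $|\hat\xi_l-\xi_l|\le u|\xi_l|/10$. Hence all but $o(N^2)$ pairs have $|\vartheta_{ll'}|\le u$.

The event $\operatorname{err}(\hat{\mathbf X})\le N^{\gamma-\alpha-3\varepsilon}$ must therefore have vanishing probability. Renaming $\varepsilon$ finishes the proof. ∎

## 6. Conclusion

Polarization makes one-dimensional Fourier phase retrieval unique, and for Gaussian signals the SNR needed to use this uniqueness is $N^{1/3+o(1)}$. A growing sensitivity to noise is thus intrinsic to PPR. At the level of exponents, efficient computation costs nothing further: denoising the measurement polynomials scale by scale reaches the optimal error throughout the recoverable regime.

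The theorem does not determine the subpolynomial factors or the behavior at $\alpha=\gamma$. The constant lost in data splitting grows quickly near the threshold, and we make no claim about the performance of the algorithm at small $N$. It would be useful to know whether Wirtinger flow, started from the denoised estimate, also attains optimal constants.

## Appendix A. Proof of Lemma 2

Put $\eta=k^{-\varepsilon}$, and let $\mathcal N$ be a maximal $\eta$-separated subset of $\mathbb D_k$ for the distance $[\cdot,\cdot]$. Call $\zeta\in\mathcal N$ *bad* if $\mu(\zeta)\le\eta^{7/8}$. By (1), with overwhelming probability every point with $\mu<\eta$ lies within $\eta$ of a bad point.

Fix a large integer $n$ and put $\eta_0=\eta^{1/(2n)}$. Consider $n'\le n$ points at mutual distances at least $\eta_0$. By Cauchy's determinant formula, the values of one component of $f$ at these points, normalized to unit variance, have covariance determinant
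$$\prod_{i<j}[\zeta_i,\zeta_j]^2\ge\eta^{n'/2}.$$
They are all at most $2\eta^{7/8}$ in modulus with probability at most $(C\eta^{5/4})^{n'}$. Each of $a$ and $\tilde a$ has at least two independent components. Summing over the assignments of points to $a$ or $\tilde a$, we find that $n$ such net points are all bad with probability at most $(C\eta^{5/2})^n$.

Let $\mathcal Z$ be a maximal $\eta_0$-separated set of bad points. For fixed $z$, put $w_\zeta=1-[z,\zeta]^2$. Comparison with hyperbolic area gives
$$\sum_{\zeta\in\mathcal N}w_\zeta\le C\eta^{-2}\int_{\mathbb D_{2k}}\frac{1-|z|^2}{|1-\bar z\zeta|^2}\,\frac{dA(\zeta)}{1-|\zeta|^2}\le C\eta^{-2}\log k.$$
The $n$th elementary symmetric function of $(w_\zeta)_{\zeta\in\mathcal Z}$ thus has expectation at most $(C\eta^{1/2}\log k)^n$. Since $0\le w_\zeta\le1$, that function is at least one whenever $\sum_{\mathcal Z}w_\zeta\ge n$.

Choose $n$ large in terms of $\varepsilon$ and $D$. Take a union bound over $O(k)$ points that are $1/2$-dense in $\mathbb D_k$. The weights change by bounded factors over this distance. Hence, with probability $1-O(k^{-D})$,
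$$\sup_{z\in\mathbb D_k}\sum_{\zeta\in\mathcal Z}(1-[z,\zeta]^2)\le Cn.\tag{19}$$

Let $B_0$ be the Blaschke product with zeros $\mathcal Z$. It satisfies $|B_0|\le2\eta_0$ wherever $\mu<\eta$. A sufficiently large fixed power $B$ of $B_0$ has the first property.

By (19), only boundedly many zeros lie within distance $1/2$ of a given $z$. Some circle around $z$ of radius in $[1/8,1/4]$ therefore stays at distance at least $c$ from all zeros. For $w$ on that circle,
$$-\log|B_0(w)|\le C\sum_{\zeta\in\mathcal Z}(1-[w,\zeta]^2)\le C'.$$
This gives the second property. ∎

## Appendix B. Proof of Lemma 4

Fix $1<p<2/(1+\gamma)=2-1/R$. Since $R\ge2$, we have $p<R-1/2$. We can therefore choose $q\in(0,1)$ with $2p+2-q<2R$.

On a cell $Q$ of level $\kappa$, put $A=X/\sqrt\kappa$ and $\tilde A=\widetilde X/\sqrt\kappa$, so that $\mu_Q=\inf_Q|A||\tilde A|$. With overwhelming probability, both functions are bounded by $N^\varepsilon$ and are $N^\varepsilon\kappa$-Lipschitz on $Q$. Around a minimizer in the closure of $Q$, their norms then change by at most a factor two within distance $\min(|A|,|\tilde A|)/(2N^\varepsilon\kappa)$. Consequently,
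$$\mu_Q^{-p}\le CN^{2\varepsilon}\kappa^2\int_Q(|A||\tilde A|)^{-p}\big(|A|^{-2}+|\tilde A|^{-2}\big),\tag{20}$$
where the integral is with respect to area.

At $|z|=e^{-t}$, the vectors $A$ and $\overline{\tilde A}$ are jointly circular Gaussian, with independent pairs of coordinates. Their variances are of order one, and their correlation coefficient has modulus $N\sinh t/\sinh(Nt)$. The conditional standard deviation is therefore at least $c\,h(z)$, where $h(z)=\min(1,Nt)$. Either this deviation or the correlation is bounded below. Since $p<2R$, it follows that
$$\mathbb E\big[|\tilde A|^{-p}\mid A\big]\le C\max\big(\min(|A|,1),h\big)^{-p}\le Ch^{-q}\min(|A|,1)^{q-p}.$$
The same bound holds with $A$ and $\tilde A$ exchanged.

By the choice of $q$, the integrand in (20) has expectation at most $Ch^{-q}$. As $q<1$, the average of $h^{-q}$ over every cell is bounded. Markov's inequality and a union bound over the levels show that, with probability tending to one,
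$$\sum_{Q\text{ of level }\kappa}\mu_Q^{-p}\le N^{3\varepsilon}\kappa\quad\text{for all }\kappa.$$
Since $p<2$, this implies $\sum_Q\mu_Q^{-2}\le(N^{3\varepsilon}\kappa)^{2/p}$. Take $p$ close to $2/(1+\gamma)$ and rename $\varepsilon$. ∎

## References

[1] R. Beinert, G. Plonka, Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes, *J. Fourier Anal. Appl.* 21 (2015).

[2] O. Raz, N. Dudovich, B. Nadler, Vectorial phase retrieval of 1-D signals, *IEEE Trans. Signal Process.* 61 (2013).

[3] K. Jaganathan, B. Hassibi, Reconstruction of signals from their autocorrelation and cross-correlation vectors, with applications to phase retrieval and blind channel estimation, *IEEE Trans. Signal Process.* 67 (2019).

[4] J. Flamant, K. Usevich, M. Clausel, D. Brie, Polarimetric phase retrieval: uniqueness and algorithms, arXiv:2206.12868 (2022); revised as Polarimetric Fourier phase retrieval, hal-03613352.

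[5] K. Usevich, J. Flamant, M. Clausel, D. Brie, On factorization of rank-one auto-correlation matrix polynomials, arXiv:2308.15106 (2023).

[6] B. G. Bodmann, N. Hammen, Algorithms and error bounds for noisy phase retrieval with low-redundancy frames, arXiv:1412.6678 (2014).

[7] K. Lee, F. Krahmer, J. Romberg, Spectral methods for passive imaging: non-asymptotic performance and robustness, arXiv:1708.04343 (2017).

[8] T. Kailath, A. H. Sayed, Displacement structure: theory and applications, *SIAM Rev.* 37 (1995).

[9] R. Killip, I. Nenciu, Matrix models for circular ensembles, *Int. Math. Res. Not.* (2004).

[10] Y. Peres, B. Virág, Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process, *Acta Math.* 194 (2005).

[11] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[12] J. Leiner, B. Duan, L. Wasserman, A. Ramdas, Data fission: splitting a single data point, arXiv:2112.11079 (2021).

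[13] T. Kato, On the adiabatic theorem of quantum mechanics, *J. Phys. Soc. Japan* 5 (1950).

[14] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* 1 (1995).

[15] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava, Group synchronization on grids, arXiv:1706.08561 (2017).
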